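# Optimal Time to Bus-off under a Control Cost Budget in CAN Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller on a controller area network (CAN) can resist a bus-off attack by randomizing its transmission times, but the resulting silences degrade control. We study the longest expected time to bus-off, $L$, that any causal transmission and control policy can guarantee at average linear-quadratic-Gaussian cost $J$. We use the slotted model of Tang et al., with an adaptive attacker that may inject at most $b$ frames between consecutive transmissions. The plant is stabilizable, the cost weights are positive definite, and the noise excites every non-decaying mode. Let $n$ be the number of consecutive collisions that forces bus-off, and let $\rho$ be the spectral radius of the plant.

If $\rho=1$ and the largest Jordan block on the unit circle has size $d$, then
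$$\log (JL)=\Big(1+\frac1{2d}\Big)^{n}\Big(\frac{2d}{2d-1}\log J+O(1)\Big),$$
uniformly in $n$ and in large $J$. Bernoulli transmission achieves only $\log L=O(n\log J)$. If $1<\rho^2<1+1/b$ and one frame can cancel all non-decaying modes, then for large $J$ the lifetime is exponential in $n$, and we find the exact exponent. If $\rho^2\ge 1+1/b$, no fixed budget can be met for large $n$. The optimal growth rates are attained by explicit policies and matched by explicit attacks.

## I. Introduction

Every CAN node keeps a transmit error counter. A corrupted frame raises the counter, a delivered frame lowers it, and the node leaves the bus when the counter reaches a threshold. In a bus-off attack [2], a compromised node transmits at the same instant as its victim and under the same identifier. The resulting collisions drive the victim's counter to the threshold.

Such an attacker has to predict when the victim will transmit, so random timing is a natural defense. To be hard to predict, however, the victim must often stay silent, and its plant then runs in open loop. The basic design question is how much lifetime a given control cost can buy.

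### A. Related Works

Cho and Shin [2] introduced the attack in 2016. Later defenses hide the message schedule. Adhikary et al. [3] skip and reorder control tasks within a stability limit, and Serag et al. [4] use secret transmission delays. Neither work identifies the best attainable lifetime. In networked control, De Persis and Tesi [5] study denial of service of limited duration and frequency, and Cetinkaya et al. [6] randomize communication times against jamming. Those models have no error counter.

The closest work is that of Tang, Shao, Song and Gupta [1], who formulate the attack as a game coupling a linear plant to the counter. Their transmitter sends with a fixed probability $p$ in each slot. They observe that bus-off is then certain, and that a small $p$ gives the counter an exponential tail. Other transmission policies are not considered. We adopt their plant and counter model but use none of their theorems.

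Two ideas from elsewhere enter our constructions. The first is that an average constraint allows heavy spending in rare states. This principle underlies very fast error decay in feedback communication [7], and Li, Chen and Letaief [8] use it to obtain super-exponential queue tails under a power constraint. The second is the low-gain design based on a parametric Lyapunov equation [9], which we combine with a determinant identity familiar from control over fading channels [10].

### B. Contributions of this paper

We optimize over all causal policies, against adaptive attackers that see the whole past and inject at most $b$ frames per transmission. Under the standing assumptions of Section II, and for large cost budgets, we obtain the following.

- For spectral radius one, the optimal lifetime is **doubly exponential** in the threshold. Our upper and lower bounds differ only by a constant factor in the budget. The policy lowers its transmission probability as the counter rises, and it drains the counter with frames that carry a zero input.
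- For unstable plants, the lifetime is **at most exponential** under any policy. When $\rho^2<1+1/b$ and one frame can cancel the non-decaying modes, we find the exact exponent. It is attained by transmitting on random constant-weight patterns of growing length.

### C. Outline

Section II states the problem and the results, and Section III collects preliminaries. Section IV constructs the attacks. Sections V and VI construct the defenses. Section VII treats adaptive cruise control, and Section VIII concludes.

## II. Problem Formulation

In slot $t$, the defender chooses an input $u_t$ and a transmission decision $\alpha_t\in\{0,1\}$. At the same time, the attacker chooses whether to *fire*, $\beta_t\in\{0,1\}$. The plant and the counter obey
$$x_{t+1}=Ax_t+(1-\beta_t)\alpha_tBu_t+v_t,\qquad x_0=0,$$
$$S_{t+1}=\begin{cases}S_t+e_+,&\alpha_t=\beta_t=1\quad\text{(collision)},\\ \max(S_t-1,0),&\alpha_t=1,\ \beta_t=0\quad\text{(delivery)},\\ S_t,&\alpha_t=0,\end{cases}$$
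with $S_0=0$. The $v_t$ are i.i.d. $\mathcal N(0,\Sigma_v)$, and $e_+$ and $\bar e$ are positive integers. Bus-off occurs at $\xi=\min\{t:S_t\ge\bar e\}$. We write
$$n=\lceil \bar e/e_+\rceil,$$
so that $n$ consecutive collisions force bus-off. As in [1], collided frames are not retransmitted automatically.

A *wait* starts at time $0$ or just after a transmission, and it ends with the slot of the next transmission.

- A defender policy $\gamma_C$ may use the current and past states, its own past actions, the counter, and private coins.
- An attack policy $\gamma_A$ may use the current and past states, all past actions of both players, and private coins. It may fire at most $b\ge1$ times in each wait.

The closed-loop attacker of [1] is a special case with $b=1$.

The control cost per unit of operating time is
$$J_C(\gamma_C,\gamma_A)=\limsup_{N\to\infty}\frac{\mathbb E\sum_{t<\xi\wedge N}\big(x_t^TQx_t+(1-\beta_t)\alpha_tu_t^TRu_t\big)}{\mathbb E[\xi\wedge N]}.$$
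When $\xi=\infty$, this is the usual average cost. A defender policy is *$J$-admissible* if $J_C\le J$ against every attack. The optimal lifetime is
$$L(\bar e,J)=\sup_{\gamma_C\ J\text{-admissible}}\ \inf_{\gamma_A}\ \mathbb E[\xi],$$
with $L=0$ if no policy is admissible.

**Standing assumptions.** The matrices $Q$ and $R$ are positive definite, and the pairs $(A,B)$ and $(A,\Sigma_v^{1/2})$ are stabilizable.

Let $\rho$ be the spectral radius of $A$. If $\rho<1$, a silent defender has finite cost and is never disconnected, so we take $\rho\ge1$. Choose real coordinates in which
$$A=\operatorname{diag}(A_1,A_2),\qquad B=\begin{bmatrix}B_1\\B_2\end{bmatrix},$$
where $A_1$ carries exactly the eigenvalues of modulus at least one.

Logarithms are natural. The symbols $c,C,J_0$ denote positive constants that depend only on $(A,B,Q,R,\Sigma_v,e_+,b)$ and may change from line to line. In particular, they never depend on $\bar e$ or $J$.

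### A. Main Results

The first result covers every plant with $\rho=1$, including single-input chains of integrators and oscillators.

**Theorem 1.** *Let $\rho=1$, and let $d$ be the size of the largest Jordan block of $A_1$. Put $\kappa=2d$ and $\theta=1+1/\kappa$. For all $\bar e\ge1$ and $J\ge J_0$,*
$$(cJ)^{\frac{\kappa}{\kappa-1}\theta^n}\ \le\ J\,L(\bar e,J)\ \le\ (CJ)^{\frac{\kappa}{\kappa-1}\theta^n}.$$
*The lower bound is attained by a stationary policy that does not depend on $\bar e$.*

**Proof:** See Section IV-A and Section V. ∎

For unstable plants, define
$$f(p)=-p\log p-(1-p)\log(1-p)-p\log b .$$
On $[0,1/(b+1)]$, this function increases strictly from $0$ to $\log(1+1/b)$. If $1<\rho^2<1+1/b$, define $p^*\in(0,1/(b+1))$ and $\eta$ by
$$f(p^*)=2\log\rho,\qquad \eta=\frac{2\log\rho}{p^*}.$$

**Theorem 2.** *Let $\rho>1$.*

1. *If $\rho^2<1+1/b$, then $L(\bar e,J)\le(2J)^Ce^{\eta n}$ for all $\bar e\ge 1$ and $J\ge1$.*
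2. *If, in addition, $B_1$ has full row rank, then for every $J\ge J_0$,*
$$\lim_{\bar e\to\infty}\frac{\log L(\bar e,J)}{n}=\eta .$$
*One policy, independent of $\bar e$ and $J$, attains this limit.*
3. *If $\rho^2\ge1+1/b$, then for each $J$ there is no $J$-admissible policy once $\bar e$ is large enough.*

**Proof:** See Section IV-B for parts 1 and 3, and Section VI for part 2. ∎

The rank condition holds automatically when $A_1$ is a scalar. For comparison, let $L_{\rm B}$ be the optimal lifetime when the $\alpha_t$ must be i.i.d. Bernoulli and independent of the past, as in [1]. The parameter $p$ and the control law remain free.

**Proposition 3.** *If $\rho=1$ and $J\ge J_0$, then $L_{\rm B}\le(CJ)^{(n+1)/(\kappa-1)}$. If $\rho^2>1+1/e_+$, then $L_{\rm B}\le C\bar e$ for every $J$.*

**Proof:** See Section IV-C. ∎

For example, take a controllable scalar plant with $\rho=1.1$, and let $b=1$ and $e_+=8$. Bernoulli transmission gives a lifetime at most linear in $n$. For a large fixed budget, the optimum is $e^{(\eta+o(1))n}$ with $\eta\approx4.03$.

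## III. System Modeling under the Bus-off Attack

### A. Cost of Silence

We keep $\kappa=2d$ when $\rho=1$, and we set $\kappa=2$ when $\rho>1$.

**Lemma 4.** *There are constants $\varepsilon\in(0,1]$ and $M_*\ge2$ such that the open-loop trajectory $y_{t+1}=Ay_t+v_t$, from any initial state, satisfies*
$$\mathbb P\Big(\sum_{t<M}y_t^TQy_t\ge\varepsilon M^\kappa\Big)\ge\frac34\qquad(M\ge M_*).\tag{1}$$
*If $\rho>1$, it also satisfies*
$$\mathbb P\big(y_t^TQy_t\ge\varepsilon\rho^{2t}\big)\ge\frac34\qquad(t\ge1).\tag{2}$$

**Proof:** Let $Z$ have jointly Gaussian real and imaginary parts, with $\mathbb E|Z-\mathbb EZ|^2\ge s^2$. One of the two parts has density at most $1/(s\sqrt\pi)$. Hence $\mathbb P(|Z|\le s/5)\le1/4$, whatever the mean.

Suppose $\rho>1$, and let $g$ be a left eigenvector for an eigenvalue of modulus $\rho$. Stabilizability of $(A,\Sigma_v^{1/2})$ gives $g\Sigma_v^{1/2}\ne0$. Thus $gy_t$ has variance at least $c\rho^{2t}$. This proves (2), and (1) follows by taking $t=M-1$.

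Suppose $\rho=1$. Choose $\lambda$ with $|\lambda|=1$ and a row vector $g$ such that
$$g(A-\lambda I)^d=0\ne g(A-\lambda I)^{d-1}.$$
The last vector is a left eigenvector, so $\Sigma_v^{1/2}$ does not annihilate it. Therefore $\lambda^{-k}gA^k\Sigma_v^{1/2}$ is a polynomial in $k$ of degree exactly $d-1$, and its partial sums have degree $d$. It follows that $Z=\sum_{t<M}\lambda^{-t}gy_t$ has variance at least $cM^{2d+1}$ for large $M$. By Cauchy–Schwarz, $\sum_{t<M}y_t^TQy_t\ge c|Z|^2/M$, which proves (1). ∎

### B. Attack Policy

Fix a pair of policies with $J_C\le J$, and put $\Lambda_N=\mathbb E[\xi\wedge N]$. The *rate* of a family of events or costs is the limit of its expected total before $\xi\wedge N$, divided by $\Lambda_N$. Limits are taken along a subsequence on which the finitely many ratios under consideration converge.

Bus-off has rate $1/\mathbb E\xi$, which is zero if $\mathbb E\xi=\infty$. The total cost has rate at most $J$. Since $\Lambda_{N+k}/\Lambda_N\to1$ for fixed $k$, an event or cost may be attributed to a slot a bounded number of steps earlier.

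The *stage* of a wait is the number of collisions since the last delivery, or since time $0$. It is at most $n-1$. At the start of each wait, a *guessing attack* draws a fresh set $G\subset\{1,2,\dots\}$ with $|G|\le b$, whose law depends only on the stage. It fires in the $k$th slot of the wait if $k\in G$.

The defender observes nothing about $G$ before it transmits. Given the past, the length $T$ of the wait is therefore independent of $G$. A collision occurs exactly when $T\in G$. Let $a_j$ be the rate at which waits of stage $j$ begin.

**Lemma 5.** *Let $M\ge M_*$ and $M^{\kappa-1}\ge4J/\varepsilon$. Then the rate of transmissions is at least $1/(2M)$. Under a guessing attack in which always $\mathbb P(k\in G)\le b/(b+1)$, we also have*
$$a_0\ge\frac1{2(b+1)M}.$$

**Proof:** Divide time into intervals of $M$ slots. Intervals that start before bus-off have rate at least $1/M$. By (1), with conditional probability at least $3/4$, such an interval either contains a transmission or costs at least $\varepsilon M^\kappa$. The transmission rate is thus at least
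$$\frac{3}{4M}-\frac{J}{\varepsilon M^\kappa}\ge\frac1{2M}.$$
Under the guessing attack, each wait ends in a collision with probability at most $b/(b+1)$. Every wait of positive stage follows a collision. So $a_0$ is at least $1/(b+1)$ times the rate of all waits. ∎

### C. Transmission Policy

Three observations apply to both of our defenses.

First, the decaying modes can be ignored. They form a stable filter with zero initial state, driven by the applied input and the noise. Their energy before $\xi\wedge N$ is at most $C$ times the energy of these two signals, and the expected noise energy is $\operatorname{tr}(\Sigma_v)\Lambda_N$. In Sections V and VI we therefore take $(A,B)=(A_1,B_1)$, which is controllable.

Second, neither policy uses $\bar e$. We may continue the process after $\xi$, with an unbounded counter and a silent attacker.

Third, both policies choose their transmission times from private coins and the collision history alone. Condition on the past, the attacker's coins, and the *entire* noise sequence. The defender's fresh coins keep their law. The slots in which the attacker would fire, if the current wait lasted long enough, now form a fixed set of at most $b$ slots. Probability bounds obtained in this way hold *given the noise*, so they can be multiplied by any nonnegative function of the noise before averaging.

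## IV. Attacker's Strategy

The attacks below use only the timing of frames and collisions. They do not depend on the defender's policy. Throughout this section the defender is $J$-admissible.

### A. Spectral Radius One

Let
$$M_0=\Big\lceil\big(8(b+1)J/\varepsilon\big)^{1/(\kappa-1)}\Big\rceil,\qquad M_{j+1}=\big\lceil4^{1/\kappa}M_j^\theta\big\rceil .$$
For $J\ge J_0$ we have $M_0\ge M_*$. At stage $j$, the attacker fires once, at a uniform position in $\{1,\dots,M_j\}$. Let $\chi_j$ be the rate of collisions at stage $j$.

By (1), with conditional probability at least $3/4$, a wait of stage $j$ either has length at most $M_j$ or costs at least $\varepsilon M_j^\kappa$ in its first $M_j$ slots. Given a length of at most $M_j$, it collides with probability $1/M_j$. Therefore
$$\chi_j\ge\frac1{M_j}\Big(\frac34a_j-\frac{J}{\varepsilon M_j^\kappa}\Big).\tag{3}$$
Each such collision either starts a wait of stage $j+1$ or causes bus-off. With $a_n=0$, this gives
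$$a_{j+1}\ge\chi_j-1/\mathbb E\xi\qquad(0\le j<n).\tag{4}$$

Put $\bar a_j=4J/(\varepsilon M_j^\kappa)$, a decreasing sequence, and suppose that $1/\mathbb E\xi\le\bar a_n$. Lemma 5 gives $a_0\ge\bar a_0$. If $a_j\ge\bar a_j$, then (3) and $M_{j+1}^\kappa\ge4M_j^{\kappa+1}$ yield
$$\chi_j\ge\frac{\bar a_j}{2M_j}\ge2\bar a_{j+1}.$$
By (4), $a_{j+1}\ge\bar a_{j+1}$. Induction gives $a_n>0$, a contradiction. Hence $J\,\mathbb E\xi<M_n^\kappa$.

Finally, $M_{j+1}\le4M_j^\theta$ implies $4^\kappa M_{j+1}\le(4^\kappa M_j)^\theta$. Thus $M_n\le(4^\kappa M_0)^{\theta^n}$, which proves the upper bound in Theorem 1.

### B. Unstable Plants

We may assume $J\ge1$. Fix $0<q\le1/(b+1)$. In every wait, the attacker draws $G$ with
$$\mathbb P(k\in G)=\pi_k:=bq(1-q)^{k-1}.$$
The $\pi_k$ are at most one and sum to $b$, so systematic sampling [11] produces such a set. Lay intervals of lengths $\pi_1,\pi_2,\dots$ end to end on $[0,b)$, and select those that meet $U+\mathbb Z$, where $U$ is uniform on $[0,1)$. By Lemma 5, $a_0\ge a:=c/J$, where we take $c\le1$.

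An *attempt* starts with a wait of stage zero and lasts through the next delivery or until bus-off. Consider an attempt that starts in slot $\sigma$, and fix $t\ge1$.

Condition on the past, the defender's coins, and the noise. The hypothesis that every frame from $\sigma$ onward collides then determines the defender's schedule up to bus-off. This schedule has some number $j\le n$ of transmissions before slot $\sigma+t$, after waits $T_1,\dots,T_j$. The real attack hits all of them with probability
$$\prod_{i\le j}\pi_{T_i}\ \ge\ (bq)^j(1-q)^{t-j}\ \ge\ \omega_t:=\Big(\frac{bq}{1-q}\Big)^n(1-q)^t,$$
because $bq\le1-q$. On this event, either the attempt causes bus-off, or it reaches slot $\sigma+t$ with no input applied.

Let $J_t$ be the rate of the state cost that attempts incur in their slot $\sigma+t$. Attempts are disjoint, so every finite sum of the $J_t$ is at most $J$. The event in (2) depends only on the past and the noise. Hence
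$$\frac34\,\omega_ta\le\frac1{\mathbb E\xi}+\frac{J_t}{\varepsilon\rho^{2t}} .$$
In particular,
$$J_t\le\frac{\varepsilon a}{4}\,\omega_t\rho^{2t}\quad\Longrightarrow\quad\mathbb E\xi\le\frac2{a\omega_t}.\tag{5}$$

*Part 1 of Theorem 2.* Take $q=p^*$. The definition of $p^*$ gives
$$\omega_t=e^{-\eta n}(1-q)^{t-n/q},\qquad \omega_t\rho^{2t}=\big(\rho^2(1-q)\big)^{t-n/q}.$$
Moreover,
$$\log\big(\rho^2(1-q)\big)=q\log\frac{1-q}{bq}>0 .$$
We can therefore choose $t$ with $0\le t-n/q\le C\log(2J)$ and $\omega_t\rho^{2t}\ge4J/(\varepsilon a)$. Since $J_t\le J$, (5) gives $\mathbb E\xi\le(2J)^Ce^{\eta n}$.

*Part 3 of Theorem 2.* Take $q=1/(b+1)$. Then $\omega_t=(b/(b+1))^t$ and $\omega_t\rho^{2t}\ge1$. Some $t\le\lceil4J/(\varepsilon a)\rceil$ has $J_t\le\varepsilon a/4$. By (5), $\mathbb E\xi$ is bounded independently of $\bar e$. Since $\xi\ge n$, no admissible policy exists for large $\bar e$.

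### C. Bernoulli Transmission

To prove Proposition 3, let the attacker fire in the first slot of every wait, as in [1]. If $p>0$, the waits collide independently with probability $p$. Moreover, transmissions in $n+1$ consecutive slots force bus-off. The mean time to such a run gives
$$\mathbb E\xi\le\sum_{k=1}^{n+1}p^{-k}.$$

If $\rho=1$, Lemma 5 gives $p\ge cJ^{-1/(\kappa-1)}$, which proves the first claim.

If $\rho>1$ and $(1-p)\rho^2\ge1$, then (2) shows that the first wait has infinite expected cost. This gives $J_C=\infty$ when $p>0$, and $p=0$ is also inadmissible. Admissibility therefore requires $p>1-\rho^{-2}$. When $\rho^2>1+1/e_+$, the drift of the counter per transmission is then at least
$$(e_++1)(1-\rho^{-2})-1>0.$$
Wald's identity gives $\mathbb E\xi\le C\bar e$. ∎

## V. Optimal Defense for Spectral Radius One

The policy rests on a simple balance. A counter level that is reached with probability $\pi$ can afford a silence of order $\pi^{-1/\kappa}$. The next collision then has probability of order $\pi^{1/\kappa}$, so the next level is reached with probability of order $\pi^\theta$. To make this work for under-actuated plants, we need a Lyapunov function adapted to the time scale of the waits.

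Let $n_1$ be the dimension of $A=A_1$, and let $m$ be a large real parameter. The constants in this section do not depend on $m$.

**Lemma 6.** *For all large $m$ there are a positive definite quadratic form $V$ and a gain $K$ such that, with $\mu=(1+1/m)^{-1/n_1}$ and for all $t\ge0$,*
$$cm^{2-\kappa}|x|^2\le V(x)\le C|x|^2,\qquad V(A^tx)\le C(1+t/m)^{\kappa-2}V(x),\tag{6}$$
$$\mu V(x)\le V(Ax)\le(1+2/m)V(x),\qquad |Kx|^2\le2V(x),\tag{7}$$
$$\Big(1-\frac1m\Big)V(Ax)+\frac1mV\big((A+BK)x\big)\le\mu V(x).\tag{8}$$

**Proof:** See the Appendix. ∎

### A. The Policy and the Error Counter

Put $D=6b(e_++1)$, assume $m\ge D$, and define
$$m_j=D(m/D)^{\theta^j},\qquad m(s)=m_{\lceil s/e_+\rceil}.$$
Then $m_0=m$ and $(m_{j+1}/m_j)^\kappa=m_j/D$.

**Policy.** In slot $t$, transmit with probability $1/m(S_t)$. Send $u_t=Kx_t$ if $S_t=0$, and send $u_t=0$ otherwise.

A *cycle* starts with counter zero and ends at the first delivery after which the counter is zero. Let $\tau$ be its length.

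**Lemma 7.** *Against every attack, the following hold given the past at the start of a cycle and given the noise.*

1. *The cycle reaches the threshold with probability at most $(m/m_n)^\kappa$.*
2. *We have $\mathbb P(\tau>t)\le F(t)$, where $F$ is deterministic and*
$$\sum_{t\ge0}(1+t/m)^{\kappa-1}F(t)\le Cm.\tag{9}$$

**Proof:** Put $z=1+1/e_+$ and $\varphi(s)=z^sm(s)^\kappa$. Let $\varphi_i$ be the value of $\varphi$ at the start of wait $i=0,1,\dots$ of the cycle, and let $\varphi_i=0$ once the cycle has ended.

A wait at counter $s$ is geometric with mean $m(s)$, so it collides with probability at most $b/m(s)$. A collision multiplies $\varphi_i$ by $z^{e_+}m(s)/D\le3m(s)/D$. A delivery multiplies it by at most $1/z$. The expected multiplier is thus at most
$$r:=\frac1z+\frac{3b}D=1-\frac1{2(e_++1)} .$$
So $(\varphi_i)$ is a nonnegative supermartingale with $\varphi_0=m^\kappa$. Since $\varphi(s)\ge m_n^\kappa$ for $s\ge\bar e$, the maximal inequality proves part 1.

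By Markov's inequality, wait $i$ exists and has counter $s$ with probability at most $r^iz^{-s}(m/m(s))^\kappa$. Let $\zeta=r^{1/(2\kappa)}$ and $\zeta_i=(1-\zeta)\zeta^i$, so that $\sum_i\zeta_i=1$. If $\tau>t$, then some wait $i$ is longer than $\zeta_it$. A geometric variable with mean $y$ exceeds $x$ with probability at most $3e^{-x/y}$. We may therefore take
$$F(t)=3\sum_{i,s\ge0}r^iz^{-s}\Big(\frac m{m(s)}\Big)^\kappa e^{-\zeta_it/m(s)} .$$
For $y\ge m$,
$$\sum_{t\ge0}(1+t/m)^{\kappa-1}e^{-t/y}\le Cy^\kappa m^{1-\kappa}.$$
Apply this with $y=m(s)/\zeta_i$. The sum in (9) is then at most $Cm\sum_{i,s}r^i\zeta_i^{-\kappa}z^{-s}\le Cm$. ∎

### B. The Plant over One Cycle

**Lemma 8.** *Let $\delta=1/(2n_1+2)$, and let $m$ be large. Against every attack, a cycle that starts from state $x$ satisfies, given the past,*
$$\mathbb E[\text{cost of the cycle}]\le Cm^{\kappa-1}\big(V(x)+m\big),\tag{10}$$
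$$\mathbb E\,V(x_\tau)\le(1-\delta)V(x)+Cm.\tag{11}$$

**Proof:** Count time from the start of the cycle. Let $y_t=A^tx+y_t^\circ$ be the open-loop trajectory, where $y_t^\circ$ is the response to the noise. A nonzero input is applied only if the first frame is delivered, and the cycle then ends. Hence $x_t=y_t$ for $t<\tau$. By (6),
$$\mathbb EV(y_t^\circ)\le Ct(1+t/m)^{\kappa-2},\qquad \mathbb EV(y_t)\le C(1+t/m)^{\kappa-1}\big(V(x)+m\big).$$
By (6) and (7), slot $t<\tau$ costs at most $Cm^{\kappa-2}V(y_t)$. Since Lemma 7 holds given the noise, the expected cost is at most $Cm^{\kappa-2}\sum_tF(t)\,\mathbb EV(y_t)$. Now (9) gives (10).

For (11), let $T$ be the first wait and put $\hat x=(A+BK)y_{T-1}+v_{T-1}$. This is the final state if the first frame is delivered, and its law does not involve the attacker. Summing (8) over the slots of this wait gives
$$\mathbb EV(\hat x)\le V(x)+\sum_{t\ge0}\Big(1-\frac1m\Big)^t\big(C-(1-\mu)\mathbb EV(y_t)\big).$$
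By (7), $\mathbb EV(y_t)\ge\mu^tV(x)$. Therefore
$$\mathbb EV(\hat x)\le\Big(1-\frac{1-\mu}{1-\mu(1-1/m)}\Big)V(x)+Cm.\tag{12}$$
The fraction in (12) tends to $1/(n_1+1)=2\delta$ as $m\to\infty$.

Let $E$ be the event that the first frame collides, so $\mathbb P(E)\le b/m$. On $E$ we have $x_\tau=y_\tau$, and thus
$$\mathbb EV(x_\tau)\le\mathbb EV(\hat x)+2\,\mathbb E[V(A^\tau x);E]+2\,\mathbb EV(y_\tau^\circ).\tag{13}$$
By (9), $\mathbb E(1+\tau/m)^\kappa\le C$. Hölder's inequality and (6) then give
$$\mathbb E[V(A^\tau x);E]\le Cm^{-2/\kappa}V(x).$$
For the last term of (13), note that $\{\tau>t\}$ and $y_t^\circ$ are jointly independent of $v_t$. Telescoping, (7) and Fatou's lemma give
$$\mathbb EV(y_\tau^\circ)\le\sum_{t\ge0}F(t)\Big(\frac2m\,\mathbb EV(y_t^\circ)+C\Big)\le Cm .$$
Substituting these bounds and (12) into (13) proves (11) for large $m$. ∎

### C. Cost and Lifetime

Let $\nu_N\le N$ be the number of cycles that start before $\xi\wedge N$. Let $V_k$ be the value of $V$ at the start of cycle $k$, so $V_0=0$. Summing (11) over these cycles gives
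$$\delta\,\mathbb E\sum_{k<\nu_N}V_k\le Cm\,\mathbb E\nu_N .$$
By (10), the expected cost before $\xi\wedge N$ is at most $Cm^\kappa\,\mathbb E\nu_N$.

Each of these cycles, except possibly the last, contains a transmission made before $\xi\wedge N$ at counter zero. Hence $\mathbb E\nu_N\le1+\Lambda_N/m$. Also $\mathbb E\xi\ge m$, because $\xi$ is at least the first wait. Thus $\limsup_N\mathbb E\nu_N/\Lambda_N\le2/m$, and against every attack
$$J_C\le C_1m^{\kappa-1}$$
for a constant $C_1\ge2$.

If $\mathbb E\xi<\infty$, at most $2\,\mathbb E\xi/m$ cycles start before bus-off on average, and one of them reaches the threshold. Part 1 of Lemma 7 gives
$$\mathbb E\xi\ge\tfrac12m^{1-\kappa}m_n^\kappa .$$
Choose $m=(J/C_1)^{1/(\kappa-1)}$, which is large enough when $J\ge J_0$. The policy is then $J$-admissible, and
$$J\,\mathbb E\xi\ge m_n^\kappa\ge(m/D)^{\kappa\theta^n}=(cJ)^{\frac\kappa{\kappa-1}\theta^n}.$$
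This completes the proof of Theorem 1. ∎

**Remark 1.** CAN is a broadcast bus, so a defender might also observe the shots that miss. Theorem 1 remains true for such a defender. Let the attacker of Section IV-A withhold its shot with probability $1/2$, and let $T$ be the length that the wait would have if no miss were seen. Then (3) becomes
$$\chi_j\ge\frac1{2M_j}\Big(\frac34a_j-\frac{2J}{\varepsilon M_j^\kappa}\Big),$$
which changes only the constants.

## VI. Optimal Defense for Unstable Plants

Assume that $1<\rho^2<1+1/b$ and that $B=B_1$ has full row rank. Every frame carries $u_t=-B^\dagger Ax_t$, where $B^\dagger$ is a right inverse of $B$. A delivery in slot $t$ therefore leaves $x_{t+1}=v_t$.

A long run of collisions must now be unlikely enough to pay for exponential growth of the state. Subject to this, its frames should be as sparse as possible. Constant-weight patterns achieve this balance.

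### A. The Policy

Let $\ell_k=\ell_1+k-1$, and let $w_k$ be the smallest integer $w\ge1$ such that
$$\binom{\ell_k}{w}b^{-w}\ge2\rho^{2\ell_k+2}.\tag{14}$$
Since $\sum_w\binom\ell wb^{-w}=(1+1/b)^\ell$, all the $w_k$ exist if $\ell_1$ is a large enough constant. By Stirling's formula,
$$\frac1\ell\log\Big(\binom\ell wb^{-w}\Big)=f(w/\ell)+o(1)$$
uniformly in $w$. Hence $w_k/\ell_k\to p^*$.

In this section a *cycle* runs from time $0$, or from just after a delivery, through the next delivery.

**Policy.** At the start of a cycle with counter $s$, draw the first wait uniformly from $\{1,\dots,M\}$, where $M=M(s)=1+\lfloor\sqrt s\rfloor$. If that frame collides, divide the following slots into blocks of lengths $\ell_1,\ell_2,\dots$. In block $k$, transmit on a fresh uniformly random set of $w_k$ slots. Start a new cycle at the first delivery.

### B. One Cycle

Condition as in Section III-C at the start of block $k$. For every frame of the block to collide, the first frame must lie in a fixed set of at most $b$ slots. The second must lie in a set of at most $b$ slots determined by the first, and so on. Thus at most $b^{w_k}$ of the $\binom{\ell_k}{w_k}$ patterns are blocked completely.

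Put $t_k=\ell_1+\dots+\ell_k$, with $t_0=0$. By (14), given the noise, the probability that the first frame and all frames of the first $k$ blocks collide is at most
$$\frac bM\,2^{-k}\rho^{-2(t_k+k)}=\frac bM\,2^{-k}\rho^{-2(t_{k+1}-\ell_1)}.\tag{15}$$

*Cost.* Regard the noise in the preceding delivery slot as part of the current cycle. It is independent of $s$ and of all earlier decisions. The state $t$ slots into the cycle is then an open-loop function $y_t$ of fresh noise, with
$$\mathbb E|y_t|^2\le C(1+t)^C\rho^{2t}.$$
Block $k+1$ lies within the first $M+t_{k+1}$ slots. By (15), the expected cost of the cycle is at most
$$C\sum_{k\ge0}2^{-k}\rho^{-2t_{k+1}}(M+t_{k+1})^C\rho^{2(M+t_{k+1})}\le Ce^{C\sqrt s}.\tag{16}$$
The term $k=0$ also covers the first wait.

*Collisions.* Let $Z$ be the number of collisions in the cycle. For $j\ge1$, let $k(j)$ be the largest $k\ge0$ with $w_1+\dots+w_k\le j-1$. Since $w_k/\ell_k\to p^*$ and $\ell_{k+1}=o(t_k)$, we have $t_{k(j)}\sim j/p^*$.

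If $Z\ge j$, then the first frame and the first $k(j)$ blocks all collide. So (15) gives, for every $\eta'<\eta$,
$$\mathbb P(Z\ge j)\le\frac{C_{\eta'}}{M(s)}e^{-\eta'j}.$$
Consequently, for every $1<z<e^{\eta/e_+}$,
$$\mathbb E\,z^{e_+Z}\le1+\frac{C_z}{M(s)}.\tag{17}$$
Constants with a subscript may also depend on that subscript. These bounds hold against every attack.

### C. Cost and Lifetime

Let $s_k$ be the counter at the start of cycle $k$, so $s_{k+1}=\max(s_k+e_+Z-1,0)$. Since $M(s)\to\infty$, (17) implies
$$\mathbb E[z^{s_{k+1}}\mid\text{past}]\le1+z^{s_k-1}\Big(1+\frac{C_z}{M(s_k)}\Big)\le\frac{1+z^{-1}}2\,z^{s_k}+C_z' .$$
Sum this over the $\nu_N\le\xi\wedge N$ cycles that start before $\xi\wedge N$. With a new constant $C_z$, we obtain
$$\mathbb E\sum_{k<\nu_N}z^{s_k}\le C_z\Lambda_N.\tag{18}$$

Fix one $z$ in the allowed range. Since $e^{C\sqrt s}\le Cz^s$, (16) and (18) give $J_C\le J_0$ against every attack and for every $\bar e$.

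Now let $z$ be arbitrary in that range. By (17) and Markov's inequality, cycle $k$ reaches the threshold with conditional probability at most $C_zz^{s_k-\bar e}$. Then (18) gives
$$\mathbb P(\xi\le N)\le C_zz^{-\bar e}\Lambda_N .$$
Letting $N\to\infty$ yields $\mathbb E\xi\ge c_zz^{\bar e}$. Letting $z\uparrow e^{\eta/e_+}$ shows that $\liminf n^{-1}\log L\ge\eta$. Together with part 1, this proves part 2 of Theorem 2. ∎

## VII. Application to Adaptive Cruise Control

The car-following model in [1] has a positive definite $Q$ and the continuous-time state matrix
$$\begin{bmatrix}0&1&-\tau_h\\0&0&-1\\0&0&-1/T_L\end{bmatrix}.$$
The input drives the third coordinate, and the disturbance drives the second. After sampling, there is one decaying mode and one Jordan block of size two at the eigenvalue $1$. The left eigenvector $(0,1,-T_L)$ annihilates neither the input vector nor the disturbance vector. If the sampled disturbance is white and Gaussian, Theorem 1 therefore applies with $\kappa=4$ and $\theta=5/4$.

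For the standard CAN values $e_+=8$ and $\bar e=256$, we have $n=32$. As $J\to\infty$,
$$L=\Theta(J^{\,\gamma}),\qquad \gamma=\tfrac43\big(\tfrac54\big)^{32}-1\approx1681.9,$$
whereas Proposition 3 gives $L_{\rm B}=O(J^{11})$. These are statements about growth rates. The constants have not been optimized, and we make no numerical claim for a particular vehicle.

## VIII. Conclusion

The spectrum of the plant decides how well random timing can protect a CAN controller from an attacker with a bounded number of shots per transmission. At spectral radius one, letting the transmission probability depend on the counter raises the lifetime from exponential to doubly exponential in the threshold, and no policy does essentially better. For unstable plants, no policy exceeds exponential lifetime. When one frame can cancel the non-decaying modes and $\rho^2<1+1/b$, the best exponent is $2\log\rho/p^*$.

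For unstable plants that fail the rank condition, we have proved only the upper bounds, and the exact exponent remains open. The budget constrains the mean cost, so our policies allow rare long silences and give no hard deadline. Attackers that overwrite bits of a frame already in progress lie outside the model.

## Appendix: Proof of Lemma 6

Following the low-gain construction of [9], put
$$W=\sum_{t\ge1}\mu^tA^{-t}BB^T(A^{-t})^T .$$
The series converges because all eigenvalues of $A$ lie on the unit circle, and $W>0$ by controllability. Define
$$P=mW^{-1},\quad V(x)=x^TPx,\quad H=B^TW^{-1}B,\quad K=-(I+H)^{-1}B^TPA .$$

*Proof of (7) and (8).* We have $AWA^T=\mu(W+BB^T)$. Since $|\det A|=1$, taking determinants gives
$$\det(I+H)=\mu^{-n_1}=1+1/m .$$
As $H\ge0$, this implies $B^TPB=mH\le I$.

Put $g=B^TPAx$ and $\psi=g^T(I+H)^{-1}g$. Inverting the identity for $AWA^T$ by the matrix inversion lemma gives
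$$V(Ax)=\mu V(x)+\psi/m .$$
Moreover, $B^TPB\le I$ implies
$$|Kx|^2\le\psi\le|g|^2\le V(Ax).$$
For $m\ge2$, the last two displays yield (7). They also give
$$V\big((A+BK)x\big)\le V(Ax)-2\psi+|Kx|^2\le V(Ax)-\psi,$$
and (8) follows.

*Proof of (6).* Let $\Pi_\lambda$ be the spectral projections of $A$, and put $N_\lambda=(A/\lambda-I)\Pi_\lambda$. Then $N_\lambda^d=0$, and for every integer $t$,
$$A^t=\sum_\lambda\sum_{k<d}\lambda^t\binom tkN_\lambda^k\Pi_\lambda .\tag{19}$$
For a real vector $y$, set
$$h_{\lambda k}(y)=m^ky^TN_\lambda^k\Pi_\lambda B,\qquad \Phi(y)=\sum_{\lambda}\sum_{k<d}|h_{\lambda k}(y)|^2 .$$
By (19), $y^TWy/m$ is a Hermitian form in the $h_{\lambda k}(y)$. Its coefficient for the pair $(\lambda,k)$, $(\lambda',l)$ is
$$\frac1{m^{1+k+l}}\sum_{t\ge1}\mu^t(\lambda'/\lambda)^t\binom{-t}k\binom{-t}l .$$

If $\lambda\ne\lambda'$, the series is a rational function of $\mu\lambda'/\lambda$ whose only pole is at $1$. It stays bounded as $m\to\infty$, so the coefficient tends to zero. If $\lambda=\lambda'$, the coefficient is a Riemann sum that converges to
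$$\int_0^\infty e^{-s/n_1}\,\frac{(-s)^k}{k!}\,\frac{(-s)^l}{l!}\,ds .$$
The limiting matrix is block diagonal. Each block is a Gram matrix of distinct monomials and is therefore positive definite. So for all large $m$,
$$c\,\Phi(y)\le y^TWy/m\le C\,\Phi(y).\tag{20}$$

If all the $h_{\lambda k}(y)$ vanish, then $y^TA^tB=0$ for every $t$, and controllability gives $y=0$. Hence
$$c|y|^2\le\Phi(y)\le Cm^{2d-2}|y|^2 .$$
Since $P=(W/m)^{-1}$, this and (20) prove the first part of (6).

Finally, (19) gives
$$h_{\lambda k}\big((A^t)^Ty\big)=\lambda^t\sum_{l<d-k}\binom tl m^{-l}h_{\lambda,k+l}(y).$$
For $t\ge0$, it follows that $\Phi((A^t)^Ty)\le C(1+t/m)^{2d-2}\Phi(y)$. By (20),
$$\|W^{-1/2}A^tW^{1/2}\|^2\le C(1+t/m)^{2d-2},$$
which is the second part of (6). ∎
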